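# Restricted Polyak–Łojasiewicz Conditions on Convex Invariant Regions and the Limits of Acceleration

Claude

*Autonomous unpublished manuscript*

## Abstract

Trajectory-restricted analysis requires the Polyak–Łojasiewicz (PL) inequality only on a region $\mathcal K$ that the proximal gradient iterates never leave. If $\kappa$ is the ratio of the global smoothness constant to the restricted PL constant, it guarantees relative accuracy $\varepsilon$ in $O(\kappa\log(1/\varepsilon))$ steps. We determine how far this guarantee can be improved for convex composite problems when $\mathcal K$ is closed, convex, and invariant under proximal gradient steps. For $\kappa\ge4\cdot10^4$ and $\varepsilon\le10^{-12}$, the dimension-free first-order oracle complexity is
$$\Theta\big(\min\{\kappa\log(1/\varepsilon),\ \sqrt\kappa\,\log^2(1/\varepsilon)\}\big).$$
The lower bound holds for smooth unconstrained problems, and against randomized algorithms that also have a separation oracle for $\mathcal K$. The classical accelerated complexity $\sqrt\kappa\log(1/\varepsilon)$ is therefore unattainable, although for smooth problems a projection onto $\mathcal K$ would restore it. As $\varepsilon\to0$, the plain proximal gradient method is optimal up to an absolute constant.

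## 1 Introduction

Suppose that a smooth convex objective satisfies the Polyak–Łojasiewicz (PL) inequality everywhere, with condition number $\kappa$. Gradient descent then reduces the optimality gap by a factor $\varepsilon$ in $O(\kappa\log(1/\varepsilon))$ steps, while restarted acceleration needs only $O(\sqrt\kappa\log(1/\varepsilon))$. Chaudhry, Monod and Yano (2026) showed that the first guarantee survives when the inequality holds only on a region $\mathcal K$ containing the iterates. The restricted condition number can be far smaller than the global one, so one would like to know whether the second guarantee also survives. The difficulty is that a momentum step can leave $\mathcal K$, and outside $\mathcal K$ no PL inequality is available.

In this paper, we answer this question for problems
$$F(x)=f(x)+g(x),$$
where $f$ is smooth and both terms are convex. As in the equivalence theorem of Chaudhry et al., the region is closed and invariant under proximal gradient steps. We also take it to be convex. Sublevel sets have all three properties, and for them the accelerated rate is known to hold. One might expect the same for every such region.

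We show that the optimal complexity is instead
$$\Theta\big(\min\{\kappa\log(1/\varepsilon),\ \sqrt\kappa\,\log^2(1/\varepsilon)\}\big),$$
in unrestricted dimension and once $\kappa$ and $1/\varepsilon$ exceed absolute constants. The upper bound is short. Exact proximal points of $F$ stay in $\mathcal K$, and it suffices to compute $O(\log(1/\varepsilon))$ of them to high accuracy.

The main contribution is the lower bound, which shows that the second logarithm cannot be removed. In the hard instance, the trajectory passes through about $\log(1/\varepsilon)$ epochs. In each epoch it meets new faces of $\mathcal K$ at about $\min\{\log(1/\varepsilon),\sqrt\kappa\}$ scales, with about $\sqrt\kappa$ faces per scale. An accurate solution requires all of these faces, yet one query reveals only a bounded number of them.

Section 2 reviews earlier work and fixes the oracle model. Section 3 proves the upper bound and states the lower bound. Section 4 constructs the hard instance, and Section 5 discusses what remains open. The two longer verifications are in the appendices.

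## 2 Background

We first place the result among known complexity bounds and then specify the problem class.

### 2.1 Related Work

**Global and Sublevel Conditions.** Karimi et al. (2016) introduced the proximal PL inequality. For convex problems with quadratic growth, globally or on the initial sublevel set, restarted acceleration has complexity $O(\sqrt\kappa\log(1/\varepsilon))$ (Necoara et al., 2019; Roulet and d'Aspremont, 2020). This matches the lower bound of Nemirovski and Yudin (1983).

Without convexity, Yue et al. (2023) proved that $\Omega(\kappa\log(1/\varepsilon))$ queries are needed under the global PL inequality. Masiha et al. (2026) give lower bounds for $\alpha$-PL inequalities on the initial sublevel set, and Hermant (2026) recovers acceleration under an additional aiming condition. These results do not determine the complexity for convex objectives on a general convex invariant region.

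**Proximal Point Methods.** The link between convex sets invariant under a flow and under its resolvents is classical (Brezis, 1973), and Lemma 1 is a proximal gradient version of it. Our algorithm is an inexact proximal point method (Rockafellar, 1976). The extra logarithm in two-loop schemes such as Catalyst (Lin et al., 2015) can often be removed (Carmon et al., 2022). For the class studied here, no algorithm removes it.

**Lower Bound Techniques.** We borrow two standard devices. One is to smooth a maximum of affine functions (Guzmán and Nemirovski, 2015; see also Drori, 2017). The other is to hide directions by a random rotation (Woodworth and Srebro, 2016; Carmon et al., 2020). The new ingredient is a penalty that makes a convex region invariant while exposing only a few of its faces to each query.

### 2.2 Problem Setup and the Restricted PL Inequality

Norms are Euclidean, and $\log$ is the natural logarithm. The proximal gradient update is
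$$T_\lambda(x)=\operatorname{prox}_{\lambda g}(x-\lambda\nabla f(x)).$$

**Assumption 1** (Convex Objective). The function $f$ is convex with $L$-Lipschitz gradient, and $g$ is proper, closed and convex. The set $\mathcal X^*$ of minimizers of $F=f+g$ is nonempty, and $F^*$ denotes the minimum.

**Assumption 2** (Convex Invariant Region). The set $\mathcal K$ is closed and convex, and it contains the initial point $x_0\in\operatorname{dom}F$. Moreover, $T_\lambda(\mathcal K)\subseteq\mathcal K$ for all $\lambda\in(0,1/L]$.

**Definition 1** (Restricted Proximal PL Inequality; Chaudhry et al., 2026). Let
$$\mathcal D_g(x,L)=-2L\min_y\Big[\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2+g(y)-g(x)\Big].$$
The $\mathcal K$-restricted PL inequality holds with constant $\nu>0$ if
$$\tfrac12\mathcal D_g(x,L)\ge\nu\,(F(x)-F^*)\qquad\text{for all }x\in\mathcal K\cap\operatorname{dom}F.$$

When $g=0$, we have $\mathcal D_g(x,L)=\|\nabla f(x)\|^2$. In general, bounding $g$ from below by a supporting affine function gives $\mathcal D_g(x,L)\le\|\zeta\|^2$ for every $\zeta\in\partial F(x)$. Definition 1 therefore implies
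$$\|\zeta\|^2\ge2\nu\,(F(x)-F^*)\qquad\text{for all }x\in\mathcal K,\ \zeta\in\partial F(x).\tag{1}$$

We also use the guarantee for FISTA (Beck and Teboulle, 2009; Beck, 2017, Theorem 10.34). Under Assumption 1, $k$ steps from any point $z_0$ use $k$ gradients and return $z_k$ with
$$F(z_k)-F^*\le2L\operatorname{dist}(z_0,\mathcal X^*)^2/k^2.\tag{2}$$

### 2.3 The Oracle Model

An algorithm knows $x_0$, $g$, $L$, $\nu$ and $\varepsilon$. A query at any point $x$ returns $f(x)$ and $\nabla f(x)$. It also returns the answer of a *separation oracle*, which either confirms that $x\in\mathcal K$ or gives an affine inequality that is valid on $\mathcal K$ and violated at $x$. The separation oracle is part of the instance. Each query, and the output, is a measurable function of the earlier answers and a random seed.

**Definition 2** (Restricted Oracle Complexity). Call an instance *admissible* if it satisfies Assumptions 1 and 2 and Definition 1 with $L/\nu=\kappa$. Let $N(\kappa,\varepsilon)$ be the least $N$ such that, in every dimension, some algorithm with $N$ queries returns $\hat x$ satisfying
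$$F(\hat x)-F^*\le\varepsilon\,(F(x_0)-F^*)$$
with probability at least $1/2$ on every admissible instance.

## 3 The Complexity of Restricted Conditioning

We first show what convexity of the region makes possible, and then state that nothing more is possible.

### 3.1 Acceleration on a Convex Invariant Region

Assumption 2 concerns short explicit steps. Convexity extends it to implicit steps of any length.

**Lemma 1** (Invariance under Proximal Points). *Under Assumptions 1 and 2, $\operatorname{prox}_{hF}(\mathcal K)\subseteq\mathcal K$ for every $h>0$.*

*Proof.* Fix $x\in\mathcal K$, $x^*\in\mathcal X^*$ and $\lambda\in(0,1/L]$. The map $T_\lambda$ is nonexpansive and fixes $x^*$. Hence
$$z\mapsto\frac{\lambda x+hT_\lambda(z)}{\lambda+h}$$
is a strict contraction of $\mathcal K$ into itself, and its fixed point $z$ satisfies $\|z-x^*\|\le\|x-x^*\|$.

Put $q=T_\lambda(z)\in\mathcal K$. The fixed point equation reads $(z-q)/\lambda=(x-z)/h$, so $\|z-q\|\le2\lambda\|x-x^*\|/h$. The optimality condition defining $q$ gives
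$$(x-z)/h+\nabla f(q)-\nabla f(z)\in\partial F(q).$$
Thus $q=\operatorname{prox}_{hF}(x')$ for a point $x'$ with $\|x'-x\|\le(1+hL)\|z-q\|$. As $\lambda\to0$, we get $q\to\operatorname{prox}_{hF}(x)$. The claim follows because $\mathcal K$ is closed. ∎

**Lemma 2** (Exact Proximal Points). *Consider an admissible instance and set $h=2/\nu$. Let $p_0\in\mathcal K\cap\operatorname{dom}F$, $p_{j+1}=\operatorname{prox}_{hF}(p_j)$ and $R^2=h(F(p_0)-F^*)$. Then $\|p_{j+1}-p_j\|\le2^{-j}R$, and $p_j$ converges to a point of $\mathcal K\cap\mathcal X^*$.*

*Proof.* Write $\Delta_j=F(p_j)-F^*$ and $\zeta=(p_j-p_{j+1})/h\in\partial F(p_{j+1})$. Convexity, Lemma 1 and (1) give
$$\Delta_j\ge\Delta_{j+1}+h\|\zeta\|^2\ge5\Delta_{j+1}.$$
Hence $\|p_{j+1}-p_j\|^2\le h\Delta_j\le4^{-j}R^2$. The limit lies in $\mathcal K$ and is optimal by lower semicontinuity. ∎

**Theorem 1** (Upper Bound). *For $\kappa\ge1$ and $0<\varepsilon<1$,*
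$$N(\kappa,\varepsilon)\le\min\Big\{\lceil\kappa\log(1/\varepsilon)\rceil,\ \lceil\sqrt{32\kappa}\,\rceil\big(\lceil\log_4(5/\varepsilon)\rceil^2+1\big)\Big\}.$$
*Both bounds are attained by deterministic methods that ignore the separation oracle.*

*Proof.* The first bound follows from Theorem 1 of Chaudhry et al. (2026): a step $T_{1/L}$ from a point of $\mathcal K$ multiplies the gap by at most $1-1/\kappa$.

For the second, set
$$h=2/\nu,\qquad k=\lceil4\sqrt{hL}\,\rceil,\qquad m=\lceil\log_4(5/\varepsilon)\rceil,\qquad\theta=2^{-m}.$$
Given $x_j$, apply FISTA to $F+\|\cdot-x_j\|^2/(2h)$, with the quadratic placed in the nonsmooth term. By (2) and strong convexity, $k$ steps halve the distance to the minimizer. Starting at $x_j$ and performing $m$ such runs produces $x_{j+1}$ with
$$\|x_{j+1}-\operatorname{prox}_{hF}(x_j)\|\le\theta\,\|x_j-\operatorname{prox}_{hF}(x_j)\|.$$

Let $p_j$ be the exact sequence from $p_0=x_0$, and let $e_j=\|x_j-p_j\|$. Both $\operatorname{prox}_{hF}$ and $I-\operatorname{prox}_{hF}$ are nonexpansive, so
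$$e_{j+1}\le(1+\theta)e_j+\theta2^{-j}R.$$
Since $(1+\theta)^m\le2$, we obtain $e_m\le4\theta R$. Lemma 2 then gives $\operatorname{dist}(x_m,\mathcal X^*)\le6\theta R$. A final run of $k$ FISTA steps on $F$ leaves a gap of at most $36\theta^2R^2/(8h)\le\varepsilon(F(x_0)-F^*)$. The total cost is $k(m^2+1)$ gradients. ∎

Every subproblem is solved to the final accuracy, because an early error may lead out of $\mathcal K$ and then need not decay. A projection removes this difficulty.

**Proposition 1** (Known Region). *If $g=0$ and Euclidean projections onto $\mathcal K$ are available, then $O(\sqrt\kappa\log(2/\varepsilon))$ gradients and projections suffice on every admissible instance.*

*Proof.* From $p_0\in\mathcal K$, run $k$ FISTA steps on $f$ plus the indicator of $\mathcal K$. By Lemma 2 and (2), the result lies in $\mathcal K$ and has gap at most $(2R)^2/(8h)$. This is half the previous gap, so it suffices to restart $\lceil\log_2(1/\varepsilon)\rceil$ times. ∎

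### 3.2 The Matching Lower Bound

Our main result is that, without projections, Theorem 1 cannot be improved by more than an absolute constant.

**Theorem 2** (Lower Bound). *There is an absolute constant $c_0>0$ such that, for all $\kappa\ge4\cdot10^4$ and $0<\varepsilon\le10^{-12}$,*
$$N(\kappa,\varepsilon)\ge c_0\min\{\kappa\log(1/\varepsilon),\ \sqrt\kappa\,\log^2(1/\varepsilon)\}.$$
*The bound already holds for instances with $g=0$.*

The proof is given in Section 4. The two regimes meet at $\log(1/\varepsilon)=\sqrt\kappa$, and beyond that point acceleration gains at most a constant factor. Letting $\varepsilon\to0$ gives the following consequence.

**Corollary 1** (No Accelerated Linear Rate). *Fix $\kappa\ge4\cdot10^4$ and $B,\varrho>0$. Suppose that, for every $N$ and every dimension, some $N$-query algorithm reaches relative gap $Be^{-N/\varrho}$ with probability at least $1/2$ on all admissible instances. Then $\varrho\ge c_0\kappa$, however large $B$ is.*

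## 4 A Hard Instance with a Convex Invariant Region

Fix $\kappa$ and $\varepsilon$ as in Theorem 2. Take $L=1$ and set
$$\mu=\frac4\kappa,\qquad J=\Big\lfloor\frac{\log(1/\varepsilon)}{13}\Big\rfloor,\qquad s=\min\Big\{J,\Big\lfloor\frac{\sqrt\kappa}{100}\Big\rfloor\Big\},\qquad r=\Big\lfloor\frac{\sqrt\kappa}{100s}\Big\rfloor.$$
These parameters satisfy
$$J\ge s\ge2,\qquad rs\sqrt\mu\le\frac1{50},\qquad rs\ge\frac{\sqrt\kappa}{200}.\tag{3}$$
The instance has $J$ epochs, each with $n=s^2$ blocks of $r$ coordinates. In total there are $M=Jn$ blocks and $D=Mr$ coordinates.

### 4.1 The Clock and the Region

**The Clock.** One further coordinate $u\ge0$ acts as a clock. Let $Q=M+2n$ and put $u_t=e^{-t/n}$ for real $t\in[0,Q]$. Set $u_{Q+1}=u_{Q+2}=0$ and $\delta=u_Q/n$. Divide $[0,\infty)$ into the cells
$$I_0=[u_1,\infty),\qquad I_t=[u_{t+1},u_t)\quad(t=1,\dots,Q).$$
Let $\varphi$ be the continuous convex function on $[0,\infty)$ with $\varphi(0)=0$ and slope $\mu u_t$ on $I_t$. Let $\ell_t$ be the affine function that agrees with $\varphi$ on $I_t$. For $t=1,\dots,Q$,
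$$\ell_{t-1}(u)-\ell_t(u)=\mu(u_{t-1}-u_t)(u-u_t),\qquad u_{t-1}-u_t\ge\delta.\tag{4}$$

**The Faces.** Index the coordinates of $y\in\mathbb R^D$ by pairs $j=(i,m)$ with $0\le i<M$ and $0\le m<r$. The *level* of block $i$ is $i\bmod s$. Define $a_i>0$ by
$$a_i^2=\frac{\delta^2\,8^{-(i\bmod s)}}{6rJs}.$$
Each level contains $Js$ blocks, so
$$A:=r\sum_ia_i^2\le\delta^2/5.\tag{5}$$
Set $\psi_{i,m}(u)=a_i(u_{i+m/r}-u)$, and define
$$\mathcal K_0=\{(u,y):\ u\ge0,\ y\ge0,\ y_j\ge\psi_j(u)\text{ for all }j\}.$$
As the clock runs down, these faces push the coordinates of $y$ upward. The violation of block $i$ is
$$V_i(u,y)=\max\Big\{0,\ \max_m\big(\psi_{i,m}(u)-y_{i,m}\big)\Big\}.$$

### 4.2 The Objective

**Ordering the Blocks.** Fix $t\in\{0,\dots,Q\}$. Block $i$ is *young* at $t$ if $t-4\le i\le t$, and *old* at $t$ if $i\le t-5$. Put $c_{t,i}=r\mu u_ta_i$. For old blocks, also put
$$b_{t,i}=a_i(u_{i+1}-u_t),\qquad w_{t,i}=c_{t,i}b_{t,i},\qquad\rho_{t,i}=\sqrt{w_{t,i}/r},\qquad E_{t,i}=b_{t,i}\rho_{t,i}.$$
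Order the blocks $i\le t$ by listing the young ones first and then the old ones by nonincreasing $E_{t,i}$. Write $\prec$ for this total order, which depends on $t$. For an old block $k$, let
$$\gamma_{t,k}=\frac3{b_{t,k}}\sum_{i\succeq k}w_{t,i}.$$

**The Penalty.** For each $t$, and each block $k$ that is old at $t$, define the convex *pieces*
$$P_{t,\infty}(u,y)=\ell_t(u)+\sum_{i\le t}c_{t,i}V_i(u,y),$$
$$P_{t,k}(u,y)=\ell_t(u)+\sum_{i\prec k}c_{t,i}V_i(u,y)+\gamma_{t,k}\max_m\big(b_{t,k}-m\rho_{t,k}-y_{k,m}\big).$$
Let $P$ be the maximum of all pieces on the nonnegative orthant, and $+\infty$ elsewhere. Then $P$ is polyhedral and nonincreasing in each $y_j$. On its domain, $P\ge\varphi\ge0$.

The pieces $P_{t,\infty}$ make the region invariant, but their subgradients would reveal many blocks at once. The piece $P_{t,k}$ prevents this. While block $k$ still contains an undiscovered coordinate, it exceeds every later piece with the same $t$.

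**Rotation and Smoothing.** Choose $\eta>0$ such that $4r\eta<a_i\delta$ for all $i$, and $6\eta<\rho_{t,i}$ whenever $i$ is old at $t$. Let $U\in\mathbb R^{d\times D}$ have orthonormal columns $U_j$, and write $y(z)=\eta\mathbf 1+U^\top z$. On $\mathbb R^{1+d}$, define
$$f_U(u,z)=\min_{u',\ \|z'\|\le1}\Big\{P(u',y(z'))+\tfrac12(u-u')^2+\tfrac12\|z-z'\|^2\Big\},\tag{6}$$
$$\mathcal K_U=\{(u,z):\ (u,y(z))\in\mathcal K_0,\ u+\|z\|\le1\},\qquad x_0=(1,0).$$
As a Moreau envelope, $f_U$ is convex and $1$-smooth. Its gradient at $x$ is $x-p$, where $p$ is the minimizer in (6).

**Proposition 2** (Admissibility). *For every $U$, the triple $(f_U,\mathcal K_U,x_0)$ is admissible with $g=0$, $L=1$ and $\nu=1/\kappa$. Moreover, $\min f_U=0$ and $f_U(x_0)\le\mu$.*

The proof is given in Appendix A.

For a set $S$ of indices, let $P^S$ be the infimum of $P$ over the coordinates $y_j$ with $j\notin S$. This is again a polyhedral function. Let $f_U^S$ be defined by (6) with $P^S$ in place of $P$. It depends only on the columns $U_j$ with $j\in S$.

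**Proposition 3** (Information in One Query). *Suppose that $x=(u,z)$ satisfies*
$$|\langle U_j,z\rangle|\le\tfrac\eta2\operatorname{dist}(z,\operatorname{range}U)\qquad\text{for all }j\notin S.\tag{7}$$
*Then there is a set $S'\supseteq S$ with $|S'|\le|S|+10$ such that:*

*(i) for every $S''\supseteq S'$, the functions $f_U$ and $f_U^{S''}$ have the same value and gradient at $x$;*

*(ii) if $|S'|<D$, then $f_U(x)>\varepsilon\mu$.*

The proof is given in Appendix B.

### 4.3 Proof of Theorem 2

*Step 1: The separation oracle.* The oracle reports the first violated constraint of $\mathcal K_U$ in a fixed list. For the constraint $u+\|z\|\le1$, it returns a linearization at the query. Each answer is thus determined by the query, a label from a finite set, and at most one column of $U$.

*Step 2: Scripted runs.* Consider an algorithm with $N$ queries, where $11N+10<D$. Fix its seed and draw $U$ uniformly at random.

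A *script* consists of sets $\emptyset=S_0\subseteq S_1\subseteq\dots\subseteq S_N$ and $N$ separation labels, where the column used by the $k$th label, if any, has its index in $S_k$. To run a script, answer the $k$th query $x_k$ using $f_U^{S_k}$ and the $k$th label. Call the output $x_{N+1}$. Each $x_k$ then depends only on the columns indexed by $S_{k-1}$.

Condition on those columns. Let $z$ be the second component of $x_k$, and let $\tilde z$ be its part orthogonal to them. The remaining columns form a uniformly random frame in the orthogonal complement. Therefore $Z=\sum_{j\notin S_{k-1}}\langle U_j,z\rangle^2$ satisfies
$$\mathbb E Z\le\frac{D\|\tilde z\|^2}{d-D},\qquad\operatorname{dist}(z,\operatorname{range}U)^2=\|\tilde z\|^2-Z.$$
Condition (7) holds with $S=S_{k-1}$ whenever $Z\le\eta^2\|\tilde z\|^2/8$. By Markov's inequality, it fails with probability at most $8D/(\eta^2(d-D))$.

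The number of scripts is finite and does not depend on $d$. So for large $d$, with probability at least $3/4$, condition (7) holds at every step of every script.

*Step 3: The true run.* On this event, Proposition 3(i) and induction show that the true run coincides with a script having $|S_k|\le11k$. Indeed, each query adds at most ten indices for the gradient and one for the separation oracle. Applying Proposition 3(ii) to the output gives
$$f_U(x_{N+1})>\varepsilon\mu\ge\varepsilon f_U(x_0).$$
Averaging over seeds, we find a matrix $U$ on which the algorithm fails with probability at least $3/4$.

Hence $11N(\kappa,\varepsilon)+10\ge D$. At least one query is needed, already for quadratics with an unknown minimizer. By (3),
$$N(\kappa,\varepsilon)\ge\frac D{21}=\frac{Js^2r}{21}\ge\frac{Js\sqrt\kappa}{4200}.$$
The theorem follows from $J\ge\log(1/\varepsilon)/26$ and $s\ge\min\{J,\sqrt\kappa/200\}$. ∎

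## 5 Discussion

For the proximal gradient method, a restricted PL constant is as useful as a global one. For optimal methods it is less useful. On convex invariant regions, the worst-case loss relative to the accelerated rate is a factor of order $\min\{\log(1/\varepsilon),\sqrt\kappa\}$.

Chaudhry et al. (2026) suggest algorithms that detect entry into a favorable region and then become more aggressive. Theorem 2 shows that detection, even with separating hyperplanes, does not in general give a first-order method the accelerated rate. By Proposition 1, projection does so for smooth problems.

Three questions remain open.

- **Explicit Polyhedral Models.** The hard objective is a general smooth convex function. The theorem does not determine the complexity of the LASSO, where the loss is quadratic and the candidate faces are known.
- **Restricted Smoothness.** Our condition number uses the global constant $L$. We do not know the optimal dependence on a much smaller smoothness constant that is valid only on $\mathcal K$.
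- **Moderate Dimension.** The lower bound uses a large ambient dimension. We have not determined the smallest dimension in which the second logarithm is necessary.

## Appendix A. Proof of Proposition 2

We have $b_{t,i}\le a_i$, and $V_i\le a_i$ on the nonnegative orthant. Hence, on that orthant,
$$\sum_{i\le t}c_{t,i}V_i\le\mu A,\qquad\gamma_{t,k}b_{t,k}\le3\mu A.\tag{8}$$

*Step 1: $P=\varphi$ on $\mathcal K_0$.* On $\mathcal K_0$ every $V_i$ vanishes, and $y_{k,m}\ge a_k(u_{k+1}-u)$. The last term of $P_{t,k}$ is therefore at most $\gamma_{t,k}a_k(u-u_t)$. By (4), (5) and (8),
$$\gamma_{t,k}a_k=\frac{\gamma_{t,k}b_{t,k}}{u_{k+1}-u_t}\le\frac{3\mu A}\delta\le\mu\delta.$$
Also, (4) gives $\varphi(u)\ge\ell_t(u)+\mu\delta(u-u_t)_+$ for $t\ge1$. So every piece is at most $\varphi(u)$.

The set $\mathcal K_U$ is closed and convex. It contains $x_0$, and $f_U(x_0)\le\varphi(1)\le\mu$. It also contains $(0,U(\psi(0)-\eta\mathbf 1)_+)$, because $\|\psi(0)\|\le\sqrt A\le1$. At that point $f_U=0$, so $\min f_U=0$.

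*Step 2: A candidate for the gradient step.* Fix $x=(u,z)\in\mathcal K_U$ and write $y=y(z)$. Let $u'$ minimize
$$\varphi(\bar u)+\tfrac12(\bar u-u)^2+\tfrac12\sum_j(\psi_j(\bar u)-y_j)_+^2\qquad\text{over }\bar u\ge0.$$
The sum vanishes for $\bar u\ge u$, so $u'\le u$. Put $v_j=(\psi_j(u')-y_j)_+$. Since $y_j\ge\psi_j(u)$,
$$0\le v_{i,m}\le a_i(u-u').$$
In particular $\|v\|\le u-u'$, and so $p=(u',z+Uv)$ lies in $\mathcal K_U$.

By optimality of $u'$, the number $\sigma=u-u'+\sum_{i,m}a_iv_{i,m}$ is a subgradient of $\varphi$ at $u'$, relative to $[0,\infty)$. It satisfies
$$u-u'\le\sigma\le(1+A)(u-u').\tag{9}$$

*Step 3: The candidate is the minimizer in (6).* Let $u'\in I_t$. Then $\sigma\in[\mu u_{t+1},\mu u_t]$, and $\sigma=\mu u_t$ unless $u'=u_{t+1}$. Set $P_{Q+1,\infty}=0$. A suitable convex combination of $P_{t,\infty}$ and $P_{t+1,\infty}$ shows that, for all $(\bar u,\bar y)$,
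$$P(\bar u,\bar y)\ge\varphi(u')+\sigma(\bar u-u')+r\sigma\sum_{i\le t}a_iV_i(\bar u,\bar y).$$
We have $v_{i,m}\le\sigma a_i$. For $i>t$ we have $v_{i,m}=0$, because $\psi_{i,m}(u')\le0\le y_{i,m}$. Thus
$$\begin{aligned}P(\bar u,\bar y)&\ge\varphi(u')+\sigma(\bar u-u')+\sum_jv_j\big(\psi_j(\bar u)-\bar y_j\big)\\&=\varphi(u')+(u-u')(\bar u-u')-\langle v,\bar y-y-v\rangle.\end{aligned}$$
The equality uses $\psi_j(u')=y_j+v_j$ whenever $v_j>0$.

By Step 1, $P(u',y+v)=\varphi(u')$. Hence $(u-u',-v)\in\partial P(u',y+v)$, and $p$ is the minimizer in (6). For $0<\lambda\le1$, we conclude that
$$x-\lambda\nabla f_U(x)=(1-\lambda)x+\lambda p\in\mathcal K_U.$$

*Step 4: The PL inequality.* Since $u'\le1$, the description of $\sigma$ in Step 3 gives $\sigma\ge\mu u'$. By convexity, $\varphi(u')\le\sigma u'\le\sigma^2/\mu$. Using (9) and $\|\nabla f_U(x)\|\ge u-u'$,
$$f_U(x)=\varphi(u')+\tfrac12\|\nabla f_U(x)\|^2\le\Big(\frac{(1+A)^2}\mu+\frac12\Big)\|\nabla f_U(x)\|^2\le\frac2\mu\|\nabla f_U(x)\|^2.$$
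This is Definition 1 with $\nu=\mu/4=1/\kappa$. ∎

## Appendix B. Proof of Proposition 3

### B.1 Two Estimates on the Coefficients

**Lemma 3** (Neighboring Cells). *If $i$ is old at $t$, then $a_i(u_i-u_{t+2})\le2b_{t,i}$. If also $0\le t'\le Q$ and $|t'-t|\le2$, then $c_{t',i}\le2c_{t,i}$. If in addition $i$ is old at $t'$, then $\rho_{t',i}\le2\rho_{t,i}$.*

*Proof.* Suppose first that $t\le Q-2$. The differences $u_q-u_{q+1}$ with $q<Q$ decrease geometrically, with ratio $e^{-1/n}\ge e^{-1/4}$. Hence
$$u_i-u_{i+1}\le u_{i+1}-u_{i+3},\qquad u_t-u_{t+2}\le u_{t-2}-u_t.$$
Since $i+3\le t-2$, the right sides sum to at most $u_{i+1}-u_t$. This proves the first claim in this case. For $t\ge Q-1$, it follows from $u_i\le e^{1/4}u_{i+1}$ and $u_t\le e^{-7/4}u_{i+1}$.

The remaining claims follow from $u_{t'}\le2u_t$ and $b_{t',i}\le a_i(u_i-u_{t+2})$. ∎

The next estimate is the core of the construction. It is uniform in the number of epochs, and the contributions of the levels form geometric series. This is what allows both numbers to grow with $\log(1/\varepsilon)$.

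**Lemma 4** (Small Slopes). *If $k$ is old at $t$, then $3c_{t,k}\le\gamma_{t,k}\le\rho_{t,k}/3$.*

*Proof.* The first inequality comes from the term $i=k$ in the definition of $\gamma_{t,k}$.

For the second, put $\xi_i=u_{i+1}/u_t-1$ for each old block $i$. Then $\xi_i\ge4/n$, and
$$w_{t,i}=r\mu a_i^2u_t^2\,\xi_i,\qquad E_{t,i}=\sqrt\mu\,a_i^2u_t^2\,\xi_i^{3/2}.$$
For each level $l\in\{0,\dots,s-1\}$, define $X_l$ by $\sqrt\mu\,a_l^2u_t^2X_l^{3/2}=E_{t,k}$. Then $X_{l+1}=4X_l$. Every block $i\succeq k$ of level $l$ satisfies
$$\xi_i\le X_l,\qquad w_{t,i}=r\sqrt\mu\,E_{t,k}\,X_l^{-3/2}\,\xi_i.$$

Within one level, the positive numbers $\log(1+\xi_i)$ are spaced $1/s$ apart. So at most $1+sX$ of the $\xi_i$ are at most $X$. Also, successive $\xi_i$ shrink by a factor of at least $e^{1/s}$, so those that are at most $X$ sum to at most $(1+s)X$. Combining the two bounds, their sum is at most $X+s\min\{X^2,X\}$.

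Levels with $X_l<4/n$ contribute nothing. Since $X_l^{1/2}$ doubles with $l$ and $n=s^2$,
$$\sum_{i\succeq k}w_{t,i}\le r\sqrt\mu\,E_{t,k}\sum_{l:\,X_l\ge4/n}\Big(X_l^{-1/2}+s\min\{X_l^{1/2},X_l^{-1/2}\}\Big)\le5rs\sqrt\mu\,E_{t,k}.$$
By (3), this is at most $b_{t,k}\rho_{t,k}/10$. ∎

### B.2 Proof of the Proposition

Call an index *hidden* if it is not in $S$.

*Step 1: Hidden coordinates of the proximal point.* Let $(u',z')$ be the minimizer in (6), and write $y'=y(z')$. The subdifferential sum rule applies because $P$ is polyhedral and finite at $(1,y(0))$. So there are $\zeta=(\zeta_u,\zeta_y)\in\partial P(u',y')$ and $\theta\ge0$ such that $\theta z'$ is normal to the unit ball at $z'$, and
$$u-u'=\zeta_u,\qquad z=(1+\theta)z'+U\zeta_y.$$
It follows that $\operatorname{dist}(z,\operatorname{range}U)\le1+\theta$. Monotonicity of $P$ gives $\zeta_j\le0$ for each entry of $\zeta_y$, so
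$$y'_j=\eta+\frac{\langle U_j,z\rangle+|\zeta_j|}{1+\theta}.$$
By (7), every hidden index satisfies
$$0<y'_j\le2\eta+|\zeta_j|.\tag{10}$$

The vector $\zeta$ is a convex combination of subgradients of the pieces active at $(u',y')$, plus a normal vector of the orthant. By (10), that normal vector vanishes at hidden indices. Hence, for hidden $j=(i,m)$, the number $|\zeta_j|$ is at most the largest coefficient, $c_{t,i}$ or $\gamma_{t,i}$, with which block $i$ occurs in an active piece.

*Step 2: Only three cells matter.* Let $u'\in I_\tau$. If $|t-\tau|\ge2$, then (4) gives $\varphi(u')\ge\ell_t(u')+\mu\delta^2$. By (5) and (8), every piece with first index $t$ is at most
$$\ell_t(u')+4\mu A<\varphi(u'),$$
and is therefore inactive. Call the remaining values of $t$ *relevant*. There are at most three of them, and each satisfies $u'\ge u_{t+2}$.

*Step 3: Hidden coordinates are small.* Let $t$ be relevant and let $j=(i,m)$ be hidden.

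If $i$ is old at $t$, then Step 1 and Lemmas 3 and 4 give $|\zeta_j|\le2\rho_{t,i}/3$. By (10) and the choice of $\eta$,
$$y'_j<\rho_{t,i}.\tag{11}$$

If $i$ is young at $t$, it occurs in active pieces only with first index $t'\in[i,i+6]$. Put $e_i=a_iu_{i+1}/(nr)$, so that $e_i>4\eta$. The possible coefficients satisfy
$$c_{t',i}\le2r\mu a_iu_{i+1},\qquad\gamma_{t',i}\le\rho_{t',i}\le a_iu_{i+1}\sqrt{5\mu/n}.$$
By (3), both are at most $e_i/2$. Hence
$$y'_j<e_i.\tag{12}$$
Note also that consecutive functions $\psi_{i,m}$ and $\psi_{i,m+1}$ differ by at least $e_i$.

*Step 4: Later pieces are inactive.* Fix a relevant $t$. Let $k$ be the first old block, in the order at $t$, that contains a hidden index, if there is one. Evaluate all functions at $(u',y')$, and put
$$B=\ell_t(u')+\sum_{i\prec k}c_{t,i}V_i+3\sum_{i\succeq k}w_{t,i}.$$
Choose a hidden index of block $k$ in the last term of $P_{t,k}$. By (11) and Lemma 4,
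$$P_{t,k}\ge B-\gamma_{t,k}\,r\rho_{t,k}\ge B-w_{t,k}/3.$$

Now let $k'\succ k$, allowing $k'=\infty$. Since $y'\ge0$ and $u'\ge u_{t+2}$, Lemma 3 gives $c_{t,i}V_i\le2w_{t,i}$ for every old $i$. For finite $k'$, the last term of $P_{t,k'}$ is at most $3\sum_{i\succeq k'}w_{t,i}$. Therefore
$$P_{t,k'}\le B-\sum_{k\preceq i\prec k'}w_{t,i}\le B-w_{t,k}<P_{t,k},$$
and $P_{t,k'}$ is inactive.

*Step 5: Counting.* By Step 4, an active piece with first index $t$ can involve hidden indices in only two ways: through $V_i$ for a young block $i$, or through the last term of $P_{t,k}$.

In each of these maxima over $m$, consider the hidden index with the smallest $m$. By (11) or (12), its entry strictly exceeds the entries of all other hidden indices in the block. So only that hidden index can have a nonzero entry in a subgradient.

The young blocks for relevant $t$ lie in $\{\tau-5,\dots,\tau+1\}$, and there are at most three old blocks $k$. Thus at most ten hidden indices have $\zeta_j\ne0$. Let $S'$ be $S$ together with these indices.

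For $S''\supseteq S'$, the affine function with slope $\zeta$ that supports $P$ at $(u',y')$ involves no $y_j$ outside $S''$. It therefore also supports $P^{S''}\le P$ at that point. Hence the minimizer and the minimum in (6) are unchanged when $P^{S''}$ replaces $P$. This proves (i).

*Step 6: The remaining gap.* Let $j=(i,m)\notin S'$. By (10), $y'_j\le2\eta\le a_iu_Q/2$. We have $\ell_Q(u')=\mu u_Qu'$ and $c_{Q,i}a_i\le\mu u_Q$, so
$$f_U(x)\ge P_{Q,\infty}(u',y')\ge\mu u_Qu'+c_{Q,i}\big(a_i(u_Q-u')-y'_j\big)\ge\tfrac12\mu\,ra_i^2u_Q^2.$$
Substituting $u_Q=e^{-J-2}$ and using $2\le s\le J$ gives
$$\frac{f_U(x)}\mu\ge\frac{8^{1-s}e^{-4J-8}}{12Js^5}\ge\frac{2\cdot8^{-J}e^{-4J-8}}{3J^6}>e^{-13J}\ge\varepsilon.$$
This proves (ii). ∎
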